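\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Liquid Time-constant Recurrent Neural Networks\\ as Universal Approximators of Minimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many hidden units a liquid time-constant (LTC) recurrent neural network needs in order to be a universal approximator. For $n\ge2$, we show that $n+1$ hidden units approximate the finite trajectories of any $n$-dimensional dynamical system to any accuracy, with an initial state that is an affine function of the initial value. The network is autonomous and uses only logistic chemical synapses, at most $5n+4$ of them. We also prove that $n$ hidden units do not suffice, even with gap junctions and an arbitrary continuous initialization. If the initialization may be discontinuous, three hidden units suffice in every dimension.
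\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) governed by differential equations can reproduce the behavior of other dynamical systems. \citet{FN} proved this for the finite trajectories of continuous-time RNNs. \citet{H18,H21} gave the corresponding theorem for liquid time-constant (LTC) RNNs, whose synapses are sigmoidal conductances. Related theorems for continuous-time RNNs cover inputs \citep{CL}, stable systems on unbounded time intervals \citep{HR}, and fading-memory filters \citep{AOR}. In all of them, the number $N$ of hidden units depends on the target and on the accuracy.

Approximation at a fixed size is known in other models. Feed-forward networks achieve it with special activations \citep{MP,Y}, and narrow neural differential equations with weights that are freely chosen functions of time \citep{LLS,E}. Discrete-time RNNs of fixed size approximate static functions \citep{BCW,AHB}; for maps from $[0,1]^d$ to $\R^k$, \citet{HPY} use $\min(d+k+41,\,3d+3k+1)$ ReLU units. There are also fixed differential equations whose solutions approximate every continuous function of time \citep{Bo,BP}. Bournez and Pouly estimate that their system has more than three hundred variables. None of these results bounds the size of an autonomous LTC network that follows all trajectories of a flow in real time.

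In this paper, we recall the LTC model (Sec.~2) and show that the unspecified $N$ in Theorem~1 of \citet{H18} can be taken to be $n+1$, where $n\ge2$ is the dimension of the target system (Sec.~3). We then prove that this number is optimal among networks that are initialized continuously (Sec.~4).

\section{Liquid Time-constant RNNs}

An LTC RNN has $N$ hidden units, with state $h\in\R^N$, and $n$ output units, with state $u\in\R^n$. With $\sigma(z)=1/(1+e^{-z})$, the potential $V_i$ of each unit obeys
\begin{equation}\label{ltc}
C_{m_i}\dot V_i=G_{Leak_i}(V_{Leak_i}-V_i)+\sum_{j\ \mathrm{hidden}}w_{ij}\,\sigma\big(\gamma_{ij}(V_j+\mu_{ij})\big)(E_{ij}-V_i),
\end{equation}
where $C_{m_i},G_{Leak_i},\gamma_{ij}>0$ and $w_{ij}\ge0$. Each summand is a \emph{chemical synapse}. There is at most one for each ordered pair of units, and $j=i$ is allowed. Two hidden units may also share a \emph{gap junction}, which adds $\hat w_{ij}(V_j-V_i)$ to Eq.~\ref{ltc}, with $\hat w_{ij}=\hat w_{ji}\ge0$. As in \citet{H18}, the output units only receive signals. Multiplying all $C_{m_i}$ by a constant rescales time.

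It is convenient to compute with limits of such networks. An \emph{idealized network} has the equations $\dot V_i=b_i-G_iV_i+\sum_{j\ \mathrm{hidden}}T_{ij}$, where $b_i\in\R$, $G_i\ge0$, and each $T_{ij}$ is one of the following:
\begin{itemize}
\item[(i)] a chemical synapse;
\item[(ii)] $a\,\sigma(\gamma(V_j+\mu))$, $aV_j$ or $ae^{V_j}$, with $a,\mu\in\R$ and $\gamma>0$;
\item[(iii)] $V_j(E-V_i)$, provided that $i\ne j$ is hidden and $T_{ii}=aV_i$ with $a\neq0$.
\end{itemize}

\begin{lemma}\label{ideal}
Suppose that the solutions of an idealized network that start in a compact set exist on $[0,T]$. Then they are approximated uniformly, to any accuracy, by the solutions with the same initial states of an LTC RNN without gap junctions. This network has the same units, and has a synapse from $j$ to $i$ only if $T_{ij}\ne0$.
\end{lemma}

\begin{proof}
We approximate the vector field locally uniformly in three steps. First,
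\[
V_j(E-V_i)=\lim_{\gamma\downarrow0}\Big[\tfrac4\gamma\sigma(\gamma V_j)(E-V_i)-\tfrac2\gamma(E-V_i)\Big],
\]
and the last term is absorbed in $b_i$ and $T_{ii}$. Second, $V_j=\lim_{\gamma\downarrow0}\frac4\gamma(\sigma(\gamma V_j)-\frac12)$ and $e^{V_j}=\lim_{\mu\to\infty}e^\mu\sigma(V_j-\mu)$. Third, $a\sigma(\cdot)$ is the limit of $(a/E)\sigma(\cdot)(E-V_i)$ as $|E|\to\infty$ with $aE\ge0$, and $b_i-G_iV_i$ is the limit of $G(b_i/G-V_i)$ as $G\downarrow G_i$. The idealized field is locally Lipschitz, so Gronwall's inequality gives the claim.
\end{proof}

\section{Liquid time-constant RNNs with $n+1$ hidden units are universal approximators}

In this section, we state our theorem and prove its two upper bounds. Let $S\subset\R^n$ be open, let $F:S\to\R^n$ be $C^1$, and let $D\subset S$ be a compact set from which all solutions of $\dot x=F(x)$ exist on $[0,T]$. A network \emph{$\epsilon$-approximates} $(F,D,T)$ with the \emph{initialization} $\iota:D\to\R^N$ if, for every solution with $x(0)\in D$, the initial state $h(0)=\iota(x(0))$, $u(0)=x(0)$ gives
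\[
\max_{t\in[0,T]}|x(t)-u(t)|<\epsilon .
\]

\begin{theorem}\label{main}
\leavevmode
\begin{itemize}
\item[(a)] Let $n\ge2$. For every $(F,D,T)$ and $\epsilon>0$, an LTC RNN with $n+1$ hidden units, at most $5n+4$ chemical synapses and no gap junctions $\epsilon$-approximates $(F,D,T)$ with an affine initialization. For $n=1$, three hidden units suffice with an affine initialization.
\item[(b)] Let $n\ge2$. There is a triple $(F,D,T)$, with $F$ smooth on $\R^n$, that no LTC RNN with at most $n$ hidden units $\frac1{10}$-approximates with a continuous initialization.
\item[(c)] Let $n\ge1$. For every $(F,D,T)$ and $\epsilon>0$, an LTC RNN with three hidden units and no gap junctions $\epsilon$-approximates $(F,D,T)$ with an initialization that takes finitely many values.
\end{itemize}
\end{theorem}

The statement in \citet{H18} places no restriction on $\iota$, as in (c), while the proof there uses an affine $\iota$, as in (a). We obtain both upper bounds from the following result.

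\begin{proposition}\label{family}
Let $d\ge2$, let $K\subset\R^d$ be compact, let $\Gamma:[0,T]\times K\to\R^n$ be continuous with $\Gamma(0,\cdot)=0$, and let $R,\epsilon>0$. There are an LTC RNN with $d+1$ hidden units, at most $3d+2n+4$ chemical synapses and no gap junctions, and an affine map $\iota:\R^d\to\R^{d+1}$, such that
\[
|u(t)-u(0)-\Gamma(t,x)|<\epsilon
\]
whenever $t\in[0,T]$, $x\in K$, $h(0)=\iota(x)$ and $|u(0)|\le R$.
\end{proposition}

In our network, three units form a fast oscillator whose amplitude oscillates slowly and serves as a clock. Whenever the clock crosses a threshold, a pair of synapses emits a pulse whose size depends on the fast phase. The choice of one large frequency prescribes the phases at all crossings, and this programs the network. The same three units also store two coordinates of $x$, as small perturbations of their motion. Each further coordinate costs one unit.

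Several ingredients are classical. Prescribing many values through an irrational winding of a torus is the idea behind the universal formulas of \citet{Bo} and \citet{Y}. Trading width for fast switching is standard for neural differential equations \citep{E}. We also use single-phase averaging \citep{SVM}, the output-injection form of control theory \citep{KI}, the polynomial criterion for the density of ridge functions \citep{LP}, and random sampling as in \citet{Ba}. We first establish four lemmas.

\subsection*{The system to be imitated}

For $Z\in\R^{d+n}$, put $(JZ)_j=Z_{j+1}$ for $j<d$ and $(JZ)_j=0$ for $j\ge d$. We call the indices $a=2,\dots,d+n$ \emph{channels}.

\begin{lemma}\label{control}
Let $\Gamma$ be as in Proposition~\ref{family} with $T=1$, let $\epsilon>0$, and let $\Sigma$ be an infinite set of positive integers. There are a linear map $x\mapsto Z(0,x)\in\R^d\times\{0\}$ and a function $f=(0,f_2,\dots,f_{d+n})$ such that the solution of
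\begin{equation}\label{ctrl}
\partial_rZ=JZ+f(r,Z_1)
\end{equation}
satisfies $|(Z_{d+1},\dots,Z_{d+n})-\Gamma|<\epsilon$ on $[0,1]\times K$. Each $f_a(r,z)$ is a finite linear combination of $\cos kz$ and $\sin kz$, $k\in\Sigma$, with coefficients that are smooth in $r$.
\end{lemma}

\begin{proof}
By the Weierstrass theorem, we may assume that $\Gamma$ is a polynomial, of degree at most $p\ge1$. We first construct an $f$ that is polynomial in $z$.

We need a smooth $1$-periodic curve $W:\R\to\R^d$ that has constant nonzero Wronskian, and on which no nonzero homogeneous polynomial of degree at most $p$ vanishes. Start from the components $\cos2\pi j\tau,\sin2\pi j\tau$, $1\le j\le d/2$, together with $1$ if $d$ is odd. They form a fundamental system of a linear equation of order $d$, so their Wronskian has no zero. Let $p'$ be the dimension of the space of forms of degree $p$. The $p'$-tuples of points on which no nonzero such form vanishes are dense, being the complement of the zero set of a nonzero determinant. Adding small smooth periodic bumps, we make the curve pass through such a tuple while its Wronskian $\mathrm{Wr}$ stays nonzero. Forms of lower degree are then excluded as well, as one sees by multiplying them by a power of a coordinate. Finally, we multiply the curve by $|\mathrm{Wr}|^{-1/d}$, which makes the Wronskian constant.

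For $k\le p$, the functions $x\mapsto(W(\tau)\cdot x)^k$ span the forms of degree $k$. Otherwise a nonzero linear functional would annihilate them, and its value on $(w\cdot x)^k$ would be a nonzero form in $w$ vanishing on $W$. Hence the linear map $b\mapsto\int_0^1b(\tau)(W(\tau)\cdot x)^kd\tau$, defined on smooth $1$-periodic functions, is onto these forms. A linear right inverse gives smooth functions $b_{ik}(r,\tau)$, periodic in $\tau$, with
\[
\partial_r\Gamma_i(r,x)=\int_0^1\sum_{k=0}^pb_{ik}(r,\tau)\,(W(\tau)\cdot x)^k\,d\tau .
\]
Put $f_{d+i}(r,z)=\sum_kb_{ik}(r,\Lambda r)z^k$. If $Z_1(r,x)=W(\Lambda r)\cdot x$, then integration over successive periods gives $Z_{d+i}=\Gamma_i+O(1/\Lambda)$ uniformly. Fix $\Lambda$ so large that the error is below $\epsilon/2$.

We now produce this $Z_1$. The components of $W(\Lambda r)$ form a fundamental system of a monic linear equation of order $d$ with smooth coefficients. By Liouville's formula, the derivative of order $d-1$ does not occur in it. By Leibniz's rule, solving successively for $a_2(r),\dots,a_d(r)$, we can write the equation as $z^{(d)}=\sum_{j=2}^d(a_jz)^{(d-j)}$. Put $f_j(r,z)=a_j(r)z$ for $2\le j\le d$. The functions
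\[
Z_1=W(\Lambda r)\cdot x,\qquad Z_2=\partial_rZ_1,\qquad Z_{j+1}=\partial_rZ_j-a_jZ_1\quad(2\le j<d)
\]
are linear in $x$ and solve the first $d$ equations of Eq.~\ref{ctrl}.

To pass to trigonometric polynomials, take distinct $k_0,\dots,k_p\in\Sigma$. Replace each monomial $z^k$ in $f$ by the solution $e_k$ of $\prod_{i=0}^p(\partial_z^2+\kappa^2k_i^2)e_k=0$ that has the same derivatives of orders $0,\dots,2p+1$ at $0$. As $\kappa\downarrow0$, $e_k\to z^k$ locally uniformly, so the error remains below $\epsilon$ for small $\kappa$. Multiplying the variables $Z_1,\dots,Z_d$ by $\kappa$ preserves the form of Eq.~\ref{ctrl} and turns the frequencies $\kappa k_i$ into $k_i$.
\end{proof}

\subsection*{The oscillator and the clock}

Let $g(q)=q+e^q-1$. The oscillator $\dot q=p$, $\dot p=-g(q)$ conserves the strictly convex energy $\mathcal E=p^2/2+\int_0^qg$, and its nonzero orbits are nested closed curves. We use the analytic coordinates $(q,p)=(Q(\rho,\varphi),P(\rho,\varphi))$ on the punctured plane. Here $2\pi e^\rho$ is the area enclosed by the orbit. The angle $\varphi$ vanishes on the positive $q$-axis and advances at the constant rate $\omega(\rho)$. We write $\av{\cdot}$ for the mean over an angle. The derivative of the area with respect to $\mathcal E$ is the period, the area is $\oint p\,dq$, and $\frac d{dt}(qp)=p^2-qg(q)$. Therefore
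\begin{equation}\label{means}
\av{P}=\av{g(Q)}=0,\qquad \frac{d\mathcal E}{d\rho}=\av{P^2}=\av{Qg(Q)}=\omega e^\rho .
\end{equation}
Put $b(\rho)=-\av{Q}$. By Eq.~\ref{means}, $b=\frac12\av{e^Q-1-Q}>0$. Given $\rho_c$, let $c=b(\rho_c)$. The \emph{clock} with damping $\delta$ and amplitude $A$ is the solution of
\begin{equation}\label{clock}
\dot\rho=-s,\qquad \dot s=b(\rho)-c-\delta s,\qquad \dot\psi=\omega(\rho),\qquad(\rho,s,\psi)(0)=(\rho_c,A,0).
\end{equation}
For $\delta=0$, it conserves $H=s^2/2+\int_{\rho_c}^\rho(b-c)$.

\begin{lemma}\label{twist}
There are $\rho_c$, with $b'(\rho_c)>0$, and $0<A_0<A_1$ with the following properties. For $\delta=0$ and $0<A<A_1$, the pair $(\rho,s)$ is periodic. In each period, $s$ crosses every level in $(-A,A)$ exactly twice and transversally: first falling, with $\rho<\rho_c$, and then rising, with $\rho>\rho_c$. The gain $\Pi(H)$ of $\psi$ over a period satisfies $\Pi'(A_0^2/2)>0$.
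\end{lemma}

\begin{proof}
Substitute $q=a\tilde q$ in the oscillator started at $(a,0)$. The resulting equation is analytic in $a$, and at $a=0$ it is harmonic with frequency $\sqrt2$. Thus $\omega$, $b/a^2$ and $e^\rho/a^2$ are analytic and positive at $a=0$. As $\rho\to-\infty$, it follows that $\omega\to\sqrt2$, $b\to0$ and $b'/b\to1$. Fix $\hat\rho$ such that $1\le\omega\le2$ and $b'\ge b/2$ on $(-\infty,\hat\rho]$.

For $\rho_c<\hat\rho$, define $A_1^2/2=\int_{\rho_c}^{\hat\rho}(b-c)$. The potential in $H$ is strictly convex on $(-\infty,\hat\rho]$ and tends to infinity as $\rho\to-\infty$. This gives the periodicity and the crossings. As $A\to0$,
\[
\Pi\to2\pi\omega(\rho_c)/\sqrt{b'(\rho_c)}\le4\pi\sqrt{2/c}.
\]
On the other hand, $s$ falls from $A$ to $-A$ at a speed of at most $c$, so $\Pi\ge2A/c$. As $\rho_c\to-\infty$, $c$ tends to zero and $A_1$ increases. We can therefore arrange that $2A_1/c>4\pi\sqrt{2/c}$, and the mean value theorem gives $A_0$.
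\end{proof}

We fix these $\rho_c$ and $A_0$, and put $\theta_0=A_0/2$ and $\Pi'=\Pi'(A_0^2/2)$. The \emph{reference clock} $\xi_0=(\rho_0,s_0,\psi_0)$ has $\delta=0$ and $A=A_0$. Its period is denoted by $T_c$.

Next, we describe the pulses. Let $R_1(\rho,\varphi)$ be the periodic solution of $\omega\,\partial_\varphi R_1=-Q-b$ with zero mean, and let $R_2=R_1-P$. For a slope $\gamma>0$ and a crossing speed $\nu\ne0$, define
\begin{equation}\label{profile}
\Psi_{\rho,\nu}(\alpha)=\int_\R\Big[\sigma\big(\gamma(\nu\tau+R_2(\rho,\alpha+\omega\tau))\big)-\sigma\big(\nu\tau+R_1(\rho,\alpha+\omega\tau)\big)\Big]d\tau .
\end{equation}
The integrand and its derivatives decay exponentially, so $\Psi$ is smooth in $(\rho,\nu,\alpha)$ and $2\pi$-periodic in $\alpha$. Let $\Psi_+$ and $\Psi_-$ correspond to the values of $(\rho_0,\dot s_0)$ at the rising and the falling crossing of $\theta_0$.

\begin{lemma}\label{spectrum}
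Both $\Psi_+$ and $\Psi_-$ have zero mean. For some $\gamma>0$, the set $\Sigma$ of $k\ge1$ with nonzero Fourier coefficient $\hat\Psi_+(k)$ is infinite.
\end{lemma}

\begin{proof}
Substitute $\varphi=\alpha+\omega\tau$ in the mean over $\alpha$. Since $\sigma-\frac12$ is odd, we get $\av{\Psi}=\av{R_2-R_1}/|\nu|=0$. For $\nu>0$ and $k\ge1$, the same substitution and an integration by parts in $\tau$ give
\[
\hat\Psi(k)=\frac{i}{k\omega}\Big[\chi\Big(\frac{k\omega}{\gamma\nu}\Big)c_2(k)-\chi\Big(\frac{k\omega}{\nu}\Big)c_1(k)\Big],\qquad c_j(k)=\av{e^{-ik(\varphi+\omega R_j/\nu)}},
\]
where $\chi(y)=\int\sigma'(z)e^{iyz}dz=\pi y/\sinh\pi y$.

The $c_1(k)$ are the Fourier coefficients of the image of the uniform measure under the circle map $\varphi\mapsto\varphi+\omega R_1/\nu$. At the rising crossing $\nu=b-c$, so this map has the derivative $-(Q+c)/\nu$. The number $-c$ is the mean of $Q$ on the orbit $\rho_c$, which lies inside the orbit $\rho>\rho_c$. Hence the derivative has a zero. Near that zero, an arc of length $l$ is mapped into an arc of length $O(l^2)$, so the image measure has no bounded density. It follows that $c_1(k)\ne0$ for infinitely many $k\ge1$. As $\chi$ is positive and strictly decreasing on $(0,\infty)$, each such $k$ has $\hat\Psi_+(k)=0$ for at most one $\gamma$. We choose $\gamma$ outside this countable set.
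\end{proof}

We fix this $\gamma$. Let $\Theta_k(A,\delta,\theta)$ be the value of $\psi$ at the $k$-th positive time at which $s=\theta$ in Eq.~\ref{clock}.

\begin{lemma}\label{indep}
For every integer $L\ge1$, there are parameters $(A,\delta,\theta_2,\dots,\theta_{d+n})$ arbitrarily close to $(A_0,0,\theta_0,\dots,\theta_0)$, with $\delta>0$, for which the numbers $\Theta_k(A,\delta,\theta_a)$, $1\le k\le2L$, $2\le a\le d+n$, are linearly independent over $\mathbb Q$.
\end{lemma}

\begin{proof}
Substitute $s=A\hat s$, $\rho=\rho_c+A\varrho$ and $\theta=A\vartheta$. The resulting system is analytic in $A$, also at $A=0$. For $\delta=0$, $A\in[0,A_0]$ and $\vartheta\in[0,\frac12]$, all crossings of $\hat s=\vartheta$ are transversal. So the first $2L$ crossing times $t_k$ and the values $\Theta_k$ are analytic in $(A,\delta,\vartheta)$ on an open box around this compact set. The zero set of a nonzero analytic function has measure zero. It thus suffices to show that an integer combination $\sum_{a,k}n_{ak}\Theta_k$, as a function of $(A,\delta,\vartheta_2,\dots,\vartheta_{d+n})$, vanishes identically only if all $n_{ak}$ are zero.

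Suppose that it vanishes identically. Set $A=0$ and fix a small $\delta>0$. Then $\Theta_k=\omega(\rho_c)t_k$, so $\sum_kn_{ak}t_k(\vartheta)$ is constant for each $a$. The function $\hat s$ is now a damped harmonic oscillation. If $t_h$ is its half-period, then $\hat s(t+t_h)=-\hat s(t)/\lambda$ with $\lambda>1$. For small $\vartheta$, this gives
\[
t_k(\vartheta)=(k-1)t_h+t_1\big((-\lambda)^{k-1}\vartheta\big).
\]
The function $t_1$ is not a polynomial. Otherwise the local identity $t_1(\hat s(t))=t$ would hold for all $t$ by analyticity, although $\hat s$ is not injective. So infinitely many Taylor coefficients of $t_1$ at $0$ are nonzero. For each such order $j\ge1$, the number $(-\lambda)^j$ is a root of $\sum_kn_{ak}X^{k-1}$. This polynomial must therefore be zero.
\end{proof}

\subsection*{Proof of Proposition~\ref{family}}

\begin{proof}
Since time can be rescaled, we take $\Gamma$ on $[0,1]\times K$ and let the network run on $[0,LT_c]$ for a large integer $L$. We call $[lT_c,(l+1)T_c]$ the $l$-th \emph{cycle}, $0\le l<L$. By Lemma~\ref{ideal}, it suffices to construct an idealized network.

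\medskip\noindent\textbf{Part 1. The network.}
Take $f$ and $Z(r,x)$ from Lemma~\ref{control}, with accuracy $\epsilon/2$ and the set $\Sigma$ of Lemma~\ref{spectrum}. Dividing the Fourier coefficients of $f_a$ by those of $\Psi_+$, we write
\begin{equation}\label{conv}
f_a(r,z)=\frac1{2\pi}\int_0^{2\pi}B_a(r,\alpha)\Psi_+(\alpha+z)\,d\alpha ,
\end{equation}
where $B_a(r,\cdot)$ is a real trigonometric polynomial with zero mean. Fix $M>\max_{a,r,\alpha}|B_a|$, and define the positive constants
\[
m=\frac{M}{L^2\,\Pi'\,\theta_0},\qquad \beta=\Big(L^2\,\Pi'\int_0^{T_c}s_0^2\,dt\Big)^{-1}.
\]
Let $(A,\delta,\theta_2,\dots,\theta_{d+n})$ be as in Lemma~\ref{indep}, and let $\eta>0$ be small. The hidden units are $v_1,v_2,q,y_3,\dots,y_d$, and we set $y_{d+1}=0$. With
\[
I_a=\frac1\eta\Big[\sigma\Big(\gamma\,\frac{v_2-\theta_a}\eta\Big)-\sigma\Big(\frac{v_1-\theta_a}\eta\Big)\Big],\qquad \tilde\delta=2\delta\,\sigma\Big(\frac{2\eta\beta y_3}\delta\Big),
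\]
the equations are
\begin{equation}\label{net}
\begin{aligned}
\dot v_1&=-q-c-\tilde\delta v_1+\eta mI_2,\\
\dot v_2&=e^q-1-c-\tilde\delta v_2+\eta mI_2,\\
\dot q&=v_1(\eta^{-2}-q)-\eta^{-2}v_2+\delta q,\\
\dot y_j&=\frac{y_{j+1}}{LT_c}-\frac MLI_j\quad(3\le j\le d),\qquad\quad \dot u_i=\frac MLI_{d+i}\quad(1\le i\le n).
\end{aligned}
\end{equation}
This is an idealized network. Each $I_a$ consists of one term from $v_1$ and one from $v_2$. The term $-\tilde\delta v_j$ is a leak if $d=2$, and a chemical synapse from $y_3$ with reversal potential $0$ if $d\ge3$. No ordered pair of units is used twice. There are $3d+2n+4$ connections if $d\ge3$, and $2n+9$ if $d=2$.

To define the initial state, consider Eq.~\ref{clock} with $\delta=0$ and an initial point near $\xi_0(0)$. The values of $\psi$ at the first rising and the first falling crossing of $\theta_0$ are smooth functions of this point. Let $\ell_+$ and $\ell_-$ be their differentials at $\xi_0(0)$, and let $dH$ be that of $H$. We denote coordinate vectors by $e_s,e_\psi$ and components by superscripts. All three functions are constant along orbits, and the clock is invariant under shifts of $\psi$. Hence
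\begin{equation}\label{forms}
\ell_\pm(\dot\xi_0(0))=dH(\dot\xi_0(0))=0,\qquad\ell_\pm(e_\psi)=1,\qquad dH(e_\psi)=0,\qquad dH\ne0 .
\end{equation}
So $\ell_--\ell_+$ is a multiple of $dH$. Also, the common kernel of $\ell_+$ and $dH$ is spanned by $\dot\xi_0(0)$, whose $\psi$-component is nonzero. There is thus a unique $\Delta_0\in\R^3$, linear in $x$, with
\[
\Delta_0^\psi=0,\qquad\ell_+(\Delta_0)=Z_1(0,x),\qquad L\Pi'\,dH(\Delta_0)=Z_2(0,x).
\]
Our initialization is the affine map
\begin{equation}\label{init}
v_1=v_2=A+\eta\Delta_0^s,\qquad q=Q(\rho_c,0)+\eta\,\partial_\rho Q(\rho_c,0)\Delta_0^\rho,\qquad y_j=-Z_j(0,x).
\end{equation}

We will choose first $L$, then $(A,\delta,\theta_a)$ close to the reference values, and last $\eta$. All estimates are uniform in $x\in K$. Constants in $O(\eta)$ and $O(\eta^2)$ may depend on the earlier choices. Constants denoted by $C$, and those in all other $O$-terms, are independent of $L$, $(A,\delta,\theta_a)$ and $\eta$.

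\medskip\noindent\textbf{Part 2. Averaging.}
Put $s=v_1$ and $p=(v_1-v_2)/\eta$. Then
\[
\dot q=p/\eta+(\delta-s)q,\qquad\dot p=-g(q)/\eta-\tilde\delta p .
\]
Lift $\varphi$ to $\R$, and put $\psi=\eta\varphi$ and $\xi=(\rho,s,\psi)$. We obtain $\xi(0)=(\rho_c,A,0)+\eta\Delta_0+O(\eta^2)$ and
\begin{equation}\label{polar}
\begin{gathered}
\dot\rho=\frac{(\delta-s)Qg(Q)-\tilde\delta P^2}{\omega e^\rho},\qquad
\dot s=-Q-c-\tilde\delta s+\eta mI_2,\\
\dot\psi=\omega(\rho)+\eta\big[(\delta-s)Q\,\partial_q\varphi-\tilde\delta P\,\partial_p\varphi\big].
\end{gathered}
\end{equation}
Let $Y(\xi,\varphi)$ be this field with $\tilde\delta$ replaced by $\delta$ and the two terms with a factor $\eta$ removed. By Eq.~\ref{means}, its mean $\bar Y$ is the field of Eq.~\ref{clock}. Let $\bar\xi=(\bar\rho,\bar s,\bar\psi)$ be the clock with parameters $A,\delta$. Define $U(\xi,\varphi)$ by $\omega\,\partial_\varphi U=Y-\bar Y$ and $\av U=0$, and put $\tilde\xi=\xi-\eta U$. Since $U^s=R_1$ and $U^\psi=0$, we have
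\begin{equation}\label{twins}
v_j=\tilde s+\eta R_j(\rho,\varphi)\quad(j=1,2),\qquad\varphi=\tilde\psi/\eta .
\end{equation}

We first bound the pulses. Choose time intervals around the crossings of $s_0=\theta_0$, repeated periodically, and $\nu_0,r_0>0$, such that $|\dot s_0|\ge2\nu_0$ on these intervals and $|s_0-\theta_0|\ge2r_0$ off them. Let $r_1>0$ be small, independently of $L$, and consider the solution as long as $|\xi-\xi_0|\le r_1$. Regardless of $y$, we have $0<\tilde\delta<2\delta$, $|\eta I_2|\le1$ and
\[
\dot{\tilde s}=b(\rho)-c-\tilde\delta s+\eta mI_2+O(\eta).
\]
For large $L$, parameters close to the reference values, and small $\eta$, it follows that $|\dot{\tilde s}|\ge\nu_0$ on the chosen intervals and $|\tilde s-\theta_a|\ge r_0$ off them. By Eq.~\ref{twins},
\begin{equation}\label{mass}
|I_a|\le\frac C\eta\exp\Big(-\frac{|\tilde s-\theta_a|}{C\eta}\Big),\qquad\text{and so}\qquad\int_{\text{cycle}}|I_a|\,dt\le C .
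\end{equation}
Consequently, $y$ and its total variation are bounded independently of $\eta$, and $\tilde\delta=\delta+\eta\beta y_3+O(\eta^2)$. Differentiating $\tilde\xi$ and expanding $\bar Y(\xi)$ about $\tilde\xi$ now gives
\begin{equation}\label{normal}
\dot{\tilde\xi}=\bar Y(\tilde\xi)+\eta\big[Y_1(\xi,\varphi)+\beta y_3Y_2(\xi,\varphi)+mI_2e_s\big]+(1+|I_2|)\,O(\eta^2).
\end{equation}
Here $Y_1$ is smooth and periodic in $\varphi$, and involves no parameter other than $\delta$. The field $Y_2=-(P^2/(\omega e^\rho),s,0)$ has the mean $-(1,s,0)$. By Eq.~\ref{mass} and Gronwall's inequality, $\tilde\xi-\bar\xi=O(\eta)$. For parameters close to the reference values, $|\bar\xi-\xi_0|\le r_1/2$ on $[0,LT_c]$. So $|\xi-\xi_0|$ never reaches $r_1$, and our estimates hold on all of $[0,LT_c]$.

If $X(\xi,\varphi)$ is smooth and periodic with zero mean, write $X=\omega\,\partial_\varphi\hat X$ with $\hat X$ periodic. Along the solution, $X=\frac d{dt}(\eta\hat X)+O(\eta)$. Thus $\int_0^tX=O(\eta)$, and integration by parts gives $\int_0^ty_3X=O(\eta)$. In the integrated form of Eq.~\ref{normal}, we may therefore replace $Y_1$ and $Y_2$ by their means at a cost of $O(\eta^2)$. A second application of Gronwall's inequality yields
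\begin{equation}\label{expand}
\tilde\xi=\bar\xi+\eta(\zeta+\Delta)+O(\eta^2).
\end{equation}
The function $\zeta$ solves $\dot\zeta=\bar Y'(\bar\xi)\zeta+\av{Y_1(\bar\xi,\cdot)}$ with $\zeta(0)=-U(\bar\xi(0),0)$, where $\bar Y'$ is the Jacobian matrix. It depends on neither $x$ nor $\eta$. The function $\Delta$ solves
\begin{equation}\label{Delta}
\dot\Delta=\bar Y'(\bar\xi)\Delta-\beta y_3\,(1,\bar s,0)+mI_2e_s,\qquad\Delta(0)=\Delta_0 .
\end{equation}

\medskip\noindent\textbf{Part 3. Programming the pulses.}
In each cycle, $\bar s$ crosses $\theta_a$ once falling and once rising. Let $t_*$ be one of these times. Put $\nu=\dot{\bar s}(t_*)$, $\omega=\omega(\bar\rho(t_*))$ and $\Theta=\bar\psi(t_*)$. For $t=t_*+\eta\tau$ with bounded $\tau$, Eqs.~\ref{mass} and~\ref{Delta} give $\Delta(t)=\Delta(t_*)+O(m)e_s+o(1)$ as $\eta\to0$. By Eqs.~\ref{twins} and~\ref{expand},
\begin{align*}
(v_j-\theta_a)/\eta&=\nu\tau+(\zeta+\Delta)^s(t_*)+R_j(\bar\rho(t_*),\varphi)+O(m)+o(1),\\
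\varphi&=\Theta/\eta+\omega\tau+(\zeta+\Delta)^\psi(t_*)+o(1).
\end{align*}
We integrate $I_a$ over the interval around this crossing. Since $\tilde s(t_*)-\theta_a=O(\eta)$ and $|\dot{\tilde s}|\ge\nu_0$, Eq.~\ref{mass} shows that large $|\tau|$ contribute arbitrarily little, uniformly in $\eta$. The term $O(m)$ changes the integral by $O(m)$, because $\sigma'$ decays exponentially and the $R_j$ are bounded. Translating $\tau$ by $(\zeta+\Delta)^s(t_*)/\nu$ and comparing with Eq.~\ref{profile}, we find
\begin{equation}\label{pulse}
\int I_a\,dt=\Psi_{\bar\rho(t_*),\nu}\Big(\frac\Theta\eta+\ell(\zeta(t_*))+\ell(\Delta(t_*))\Big)+O(m)+o(1),\qquad\ell(X)=X^\psi-\frac\omega\nu X^s .
\end{equation}
Off these intervals, $I_a$ tends to zero uniformly.

Now let arbitrary angles $\alpha_{a,l}^\pm$ be given, one for each channel $a$, cycle $l$ and direction of crossing. Kronecker's theorem states that a ray with rationally independent direction components is dense in the torus. The values $\Theta$ are independent by Lemma~\ref{indep}, and the numbers $\ell(\zeta(t_*))$ do not depend on $\eta$ or $x$. So there is a sequence $\eta\to0$ along which, at all crossings simultaneously,
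\begin{equation}\label{kron}
\Theta/\eta+\ell(\zeta(t_*))\to\alpha_{a,l}^\pm\pmod{2\pi}.
\end{equation}
From here on, $o(1)$ denotes a term that vanishes, for fixed $L$ and fixed angles, when we first take the upper limit of its size along this sequence and then let $(A,\delta,\theta_a)$ tend to the reference values.

\medskip\noindent\textbf{Part 4. One cycle.}
At time $lT_c$, define
\[
Z^l=\big(\ell_+(\Delta),\ L\Pi'\,dH(\Delta),\ -y_3,\dots,-y_d,\ u-u(0)\big)\in\R^{d+n},
\]
so that $Z^0=Z(0,x)$. Put $f_1^l=0$ and $f_a^l(z)=M[\Psi_+(\alpha_{a,l}^++z)+\Psi_-(\alpha_{a,l}^-+z)]$. With $k_l=1+|Z^l|$, we claim that
\begin{equation}\label{euler}
Z^{l+1}=Z^l+\frac1L\big[JZ^l+f^l(Z_1^l)\big]+O(k_l/L^2)+o(1).
\end{equation}

Let $\Phi(t)$ be the fundamental matrix of the linearization along $\xi_0$, whose coefficients are $T_c$-periodic. In one period $T(H)$, the undamped clock maps $\xi$ to $\xi+\Pi(H)e_\psi$. Differentiating this identity gives
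\[
\Phi(T_c)X=X+\big(\Pi'e_\psi-T'(H)\dot\xi_0(0)\big)dH(X).
\]
By Eq.~\ref{forms}, it follows that
\begin{equation}\label{shear}
\ell_+\circ\Phi(T_c)=\ell_++\Pi'dH,\qquad dH\circ\Phi(T_c)=dH .
\end{equation}

During the $l$-th cycle, $y$ changes by $O(k_l/L)$. Since $m$ and $\beta$ are $O(L^{-2})$, the forcing in Eq.~\ref{Delta} has integral norm $O(k_l/L^2)$ over the cycle. For fixed $L$, $\Delta$ is bounded uniformly in the remaining parameters, and the coefficients of Eq.~\ref{Delta} converge to those of the reference clock. Hence
\begin{equation}\label{free}
\Delta(lT_c+t)=\Phi(t)\Delta(lT_c)+O(k_l/L^2)+o(1),\qquad0\le t\le T_c .
\end{equation}
Together with Eq.~\ref{shear}, this proves the first component of Eq.~\ref{euler}.

At the crossing times $t_\pm$ of the reference clock, implicit differentiation gives $\ell\circ\Phi(t_\pm)=\ell_\pm$. Recall that $\ell_--\ell_+$ is a multiple of $dH$, and that $dH(\Delta(lT_c))=Z_2^l/(L\Pi')$. So Eq.~\ref{free} gives $\ell(\Delta(t_*))=Z_1^l+O(k_l/L)+o(1)$ at every crossing in the cycle. By Eqs.~\ref{pulse} and~\ref{kron},
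\begin{equation}\label{total}
M\int_{\text{cycle}}I_a\,dt=f_a^l(Z_1^l)+O(k_l/L)+o(1).
\end{equation}
Inserting this in Eq.~\ref{net} proves the components $3,\dots,d+n$ of Eq.~\ref{euler}.

For the second component, consider $(b(\rho_0)-c)\Delta^\rho+s_0\Delta^s$. This quantity equals $dH(\Delta)$ at both ends of the cycle, and the linearization along $\xi_0$ conserves it. By Eq.~\ref{Delta}, its change over the cycle is
\[
-\beta\int y_3(\dot s_0+s_0^2)\,dt+m\int s_0I_2\,dt+o(1).
\]
Here $-y_3=(JZ^l)_2+O(k_l/L)$ and $\int\dot s_0\,dt=0$. The current $I_2$ concentrates at the crossing times, where $s_0=\theta_0+o(1)$. Multiplying by $L\Pi'$, and using Eq.~\ref{total} and the definitions of $\beta$ and $m$, we obtain the second component. This proves Eq.~\ref{euler}, with constants that do not depend on the angles.

\medskip\noindent\textbf{Part 5. Choosing the angles.}
Draw the angles independently, $\alpha_{a,l}^-$ uniformly and $\alpha_{a,l}^+$ with the density $(1+B_a(l/L,\alpha)/M)/2\pi$. By Lemma~\ref{spectrum} and Eq.~\ref{conv}, the expectation of $f^l(z)$ is $f(l/L,z)$. Along the solution $Z$ of Eq.~\ref{ctrl}, which is not random, form the sums
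\[
S_j(x)=\frac1L\sum_{l<j}\Big[f^l\big(Z_1(l/L,x)\big)-f\big(l/L,Z_1(l/L,x)\big)\Big],\qquad0\le j\le L .
\]
Each has mean zero and variance $O(1/L)$. For every outcome, $|S_j(x)-S_{j'}(x')|\le C(|j-j'|/L+|x-x'|)$. Chebyshev's inequality on a finite net of $[0,1]\times K$ shows that $\max_{j,x}|S_j(x)|\to0$ in probability as $L\to\infty$. For each $L$, we fix angles such that this maximum, $\epsilon_L$, tends to zero.

The functions $f^l$ have a common Lipschitz constant. By Eqs.~\ref{ctrl} and~\ref{euler}, the errors $E_j=|Z^j-Z(j/L,x)|$ satisfy
\[
E_j\le\epsilon_L+\frac CL+\frac CL\sum_{l<j}E_l+o(1).
\]
Hence $\max_jE_j\le C(\epsilon_L+1/L)+o(1)$. Within a cycle, $u$ moves by at most $C/L$, by Eq.~\ref{mass}. Therefore
\[
|u(rLT_c)-u(0)-\Gamma(r,x)|\le\epsilon/2+C(\epsilon_L+1/L)+o(1)\qquad\text{on }[0,1]\times K .
\]
Choosing $L$, then $(A,\delta,\theta_a)$, and then $\eta$, we make this less than $3\epsilon/4$. Lemma~\ref{ideal}, applied to the initial states with $x\in K$ and $|u(0)|\le R$, completes the proof.
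\end{proof}

\subsection*{Proof of Theorem~\ref{main}(a) and (c)}

\begin{proof}
The displacement $\Gamma(t,x(0))=x(t)-x(0)$ is continuous on $[0,T]\times D$. Let $R>\max_D|x|$. For (a), apply Proposition~\ref{family} with $d=n$ and $K=D$, or with $d=2$ and $K=D\times\{0\}$ if $n=1$.

For (c), choose $x^1,\dots,x^k\in D$ such that every $x\in D$ has an index $j(x)$ with $\max_t|\Gamma(t,x)-\Gamma(t,x^{j(x)})|<\epsilon/2$. Apply Proposition~\ref{family} with $d=2$ and accuracy $\epsilon/2$ to the set $K=\{(1,0),\dots,(k,0)\}$, assigning the curve $\Gamma(\cdot,x^j)$ to $(j,0)$. Then start the hidden units at $\iota(j(x(0)),0)$.
\end{proof}

\noindent REMARKS. Only the continuity of $\Gamma$ was used. The upper bounds therefore also hold for time-dependent systems, and for any other continuous family of curves indexed by their initial values. The units and the wiring of Eq.~\ref{net} depend on the dimensions alone, while the parameters depend on the target and on $\epsilon$. The proof gives no bound on the magnitude of the parameters or on the precision they require.

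\section{Bounds on the number of hidden units of an LTC RNN}

In this section, we prove Theorem~\ref{main}(b). Obstructions of Borsuk--Ulam type are familiar for neural differential equations \citep{KK}, and such an argument alone would exclude $N<n$. To exclude $N=n$ as well, we show that every source of a suitable target forces its own component of equilibria in the hidden network. Lemmas~\ref{contract} and~\ref{finite} contain the two properties of LTC networks that we need. Gap junctions between hidden units are allowed throughout.

\begin{lemma}\label{contract}
Let $(h,u)$ and $(\tilde h,\tilde u)$ be solutions of one LTC RNN with $h(t_0)=\tilde h(0)$. Then $|u_i(t_0+t)-\tilde u_i(t)|$ is nonincreasing in $t\ge0$ for every $i$.
\end{lemma}

\begin{proof}
The hidden units form an autonomous system, so $h(t_0+t)=\tilde h(t)$. By Eq.~\ref{ltc}, the difference $z$ of the two outputs satisfies $\dot z=-z/\tau_i(t)$, where the liquid time-constant $\tau_i(t)$ is positive.
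\end{proof}

\begin{lemma}\label{finite}
There is an integer $k(n)$ such that the equilibria of the hidden system of any LTC RNN with $n$ hidden units form at most $k(n)$ connected components.
\end{lemma}

\begin{proof}
As the parameters vary, the equilibrium sets form a family that is definable in the real field with exponentiation. This structure is o-minimal \citep{W}. In an o-minimal structure on the real field, the members of a definable family have a uniformly bounded number of connected components \citep[Ch.~3]{vdD}.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}(b)}

\begin{proof}
\textbf{Part 1. The target.}
Let $B$ be the closed unit ball of $\R^n$. For $1\le j\le k(n)+1$, define $A_jz=(j+1)z+z_1e_2$. Since $A_jz\cdot z\ge|z|^2$, we have $|e^{A_jt}z|\ge e^t|z|$ for $t\ge0$. Write $z^\perp=(z_2,\dots,z_n)$, so that
\[
(e^{A_jt}z)^\perp=e^{(j+1)t}(z_2+tz_1,z_3,\dots,z_n).
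\]
For $j\ne l$, $z\in\partial B$ and $z'\in B$, the function $(e^{A_jt}z-e^{A_lt}z')^\perp$ is therefore unbounded on $t\ge0$. By compactness, there is $T\ge3$ such that
\begin{equation}\label{apart}
\max_{t\in[0,T]}\big|(e^{A_jt}z-e^{A_lt}z')^\perp\big|>3
\end{equation}
for all such $j,l,z,z'$. Place points $x_j$ on the first coordinate axis, so far apart that the sets $\{x_j+e^{A_jt}z:z\in B,\ t\in[0,T]\}$ lie in disjoint closed balls. Let $F$ be smooth and equal to $A_j(x-x_j)$ on the $j$-th of these balls. Let $D=\bigcup_j(x_j+B)$.

Suppose that a network with $N\le n$ hidden units $\frac1{10}$-approximates $(F,D,T)$ with a continuous $\iota$. After adding isolated units, we have $N=n$. Let $G$ be the vector field of the hidden system and $\phi_t$ its flow, which is complete because $G$ grows at most linearly. Put $\iota_j(z)=\iota(x_j+z)$ for $z\in B$.

\medskip\noindent\textbf{Part 2. Coincidences of hidden states.}
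We first show that
\begin{equation}\label{disjoint}
\iota_j(\partial B)\cap\iota_l(B)=\emptyset\qquad(j\ne l).
\end{equation}
Suppose that $\iota_j(z)=\iota_l(z')$. Since $x_j^\perp=x_l^\perp=0$, Lemma~\ref{contract} keeps the $\perp$-parts of the two outputs within distance $2$. Those of the two target trajectories then stay within $2+\frac2{10}$. For $z\in\partial B$, this contradicts Eq.~\ref{apart}.

Next, for $z,z'\in B$ and $t\in[0,2]$,
\begin{equation}\label{return}
\phi_t(\iota_j(z))=\iota_j(z')\quad\Longrightarrow\quad|e^{A_jt}z-z'|<\tfrac14 .
\end{equation}
Indeed, let $w=e^{A_jt}z-z'$, and follow both solutions for one more unit of time. Lemma~\ref{contract} gives $e|w|\le|e^{A_j}w|\le|w|+\frac4{10}$, so $|w|<\frac14$.

If $\iota_j(z)$ is fixed by $\phi_t$ for some $t\in(0,1]$, then it is also fixed at a multiple of $t$ that lies in $[1,2]$. Eq.~\ref{return} then gives $|z|<\frac14$. In particular, this applies if $\iota_j(z)$ is an equilibrium.

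\medskip\noindent\textbf{Part 3. Each source forces an equilibrium.}
Consider the following consecutive homotopies of maps from $\partial B$ to $\R^n$:
\begin{align*}
&\big(\phi_t(\iota_j(z))-\iota_j(z)\big)/t,&&t\text{ from $0$ to $1$, starting at }G(\iota_j(z)),\\
&\phi_1(\iota_j(z))-\iota_j(tz),&&t\text{ from $1$ to $0$},\\
&\phi_t(\iota_j(z))-\iota_j(0),&&t\text{ from $1$ to $0$},\\
&\iota_j(z)-\iota_j(-tz),&&t\text{ from $0$ to $1$}.
\end{align*}
The first has no zero by the end of Part~2, and the others have none by Eq.~\ref{return}. The final map is odd. By Borsuk's theorem, an odd continuous map $\partial B\to\R^n\setminus\{0\}$ has odd degree \citep[Ch.~1]{De}. So both $G\circ\iota_j$ and $\iota_j-\iota_j(0)$ have odd degree on $\partial B$. In particular, there is an equilibrium $h_j=\iota_j(z_j)$, and $|z_j|<\frac14$.

\medskip\noindent\textbf{Part 4. The equilibria lie in different components.}
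For $h\notin\iota_j(\partial B)$, let $d_j(h)$ be the Brouwer degree of $\iota_j$ on $B$ at $h$. The function $d_j$ is locally constant and vanishes outside $\iota_j(B)$. No equilibrium lies on $\iota_j(\partial B)$, so $d_j$ is constant on every component of the equilibrium set.

By Eq.~\ref{return} with $t=0$, the image of the segment from $0$ to $z_j$ avoids $\iota_j(\partial B)$. Hence $d_j(h_j)=d_j(\iota_j(0))$, which is odd. Now let $l\ne j$. By Eq.~\ref{disjoint}, the connected set $\iota_l(B)$ avoids $\iota_j(\partial B)$, and its subset $\iota_l(\partial B)$ lies outside $\iota_j(B)$. So $d_j=0$ on $\iota_l(B)$, and in particular $d_j(h_l)=0$. The $k(n)+1$ equilibria $h_j$ thus lie in different components, which contradicts Lemma~\ref{finite}.
\end{proof}

\section{Conclusions}

We proved that, for $n\ge2$, the least number of hidden units with which LTC RNNs approximate all $n$-dimensional dynamical systems on finite time intervals is exactly $n+1$, for affine and for continuous initializations alike. Three hidden units suffice when $n=1$, and in every dimension when the initialization is unrestricted. We have not determined whether three is minimal in these last two cases.

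\end{document}
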